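\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Universality of Deep Function Machines:\\
A Short Proof by Geometric Series and Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Guss's theorem that two integral
layers, with a non-polynomial activation between them, approximate every
uniformly continuous operator on a bounded Lipschitz class. A weighted average
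of finitely many values of the operator is turned into a polynomial map by a
geometric series. Each term of that polynomial is a limit of difference
quotients, and these quotients are exactly two-layer machines. No density
theorem for networks or polynomials is assumed, and no function is sampled on a
grid. The proof gives bounded kernels and a uniform error bound, allows every
locally integrable non-polynomial activation, and also yields the companion
theorem on basis maps.
\end{abstract}

\section{Introduction}

Many learning problems ask for a map whose inputs and outputs are functions.
The deep function machines (DFMs) of \citet{guss} model such maps by using
integral kernels in place of weight matrices. The main theoretical result of
that paper, its Theorem 3.5, states that two such layers can approximate any
uniformly continuous nonlinear operator between Lipschitz classes. How much
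analysis does this fact require?

\medskip\noindent\textbf{The Problem with Reduction.}
The proofs known to us reduce the theorem to earlier density theorems. One
approach samples the input and the output, applies the universal approximation
theorem to the samples, and converts the resulting network back into integral
layers. Another reduces to scalar outputs by a partition of unity, to
exponentials by the Stone--Weierstrass theorem, and to the given activation by
universal approximation in one variable. A complete proof along either line
contains both the reductions and the theorems to which they lead.

\medskip\noindent\textbf{Our Contribution.}
We construct the approximation directly, from the two identities
\eqref{eq:geometric} and \eqref{eq:difference}. The first is the sum of a finite
geometric series, and the second is the fundamental theorem of calculus applied
$k$ times. Neither depends on the dimension of the input or the output, so no
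reduction of dimension is needed. The entire proof is in
Appendix~\ref{app:proofs}. Beyond calculus and compactness (Arzel\`a--Ascoli),
it uses only that mollifications converge in $L^1_{\rm loc}$ and that finite
dimensional subspaces are closed.

\section{Background}\label{sec:background}

We first fix the model. Let $E_1,E_2,E_3$ be bounded intervals of positive
length. We may take them to be closed, since Lipschitz functions extend uniquely
to endpoints. Write $\Lip_\lambda(E)$ for the $\lambda$-Lipschitz real functions
on $E$, with the $L^1$ metric.

\begin{definition}[Activations]
An activation is a locally integrable function $g:\R\to\R$ that is not almost
everywhere equal to a polynomial.
\end{definition}

Every continuous non-polynomial function qualifies. We fix one activation $g$
throughout.

\begin{definition}[Two-Layer Operator Machines]
A machine
$\D:L^1(E_1)\xrightarrow{\mathfrak o}L^1(E_2)\xrightarrow{\mathfrak o}L^1(E_3)$
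with kernels $\omega_1,\omega_2$ and bias $b$ is the map
\begin{equation}\label{eq:machine}
 \D[f](x)=\int_{E_2}
 g\left(\int_{E_1}f(u)\,\omega_1(u,v)\,du+b(v)\right)\omega_2(v,x)\,dv .
\end{equation}
A machine
$\R^n\xrightarrow{\mathfrak d}L^1(E_2)\xrightarrow{\mathfrak o}L^1(E_3)$
is defined in the same way, with $f\in\R^n$ and with the dot product
$f\cdot\omega_1(v)$ in place of the inner integral.
\end{definition}

The statement in \citet{guss} leaves three conventions implicit. We take them
from its proof.
\begin{itemize}
\item \emph{The inputs are bounded.} The class $\Lip_\lambda$ is not defined
there, but the proof uses that its vectors of samples form a compact set. We
allow any closed bounded class of $\lambda$-Lipschitz functions, such as a ball
of the Lipschitz norm.
\item \emph{The hidden layer is affine.} The general definition of a DFM allows
affine layers, and the proof invokes the theorem of \citet{cybenko}, whose
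networks have biases. The displayed layer formulas omit them.
\item \emph{The output layer is linear.} The machine built in the proof applies
$g$ only between the two layers, as in \eqref{eq:machine}.
\end{itemize}
Appendix~\ref{app:conventions} shows that the theorem is false if any one of
these is dropped. It also gives the versions that remain true without a bias or
with an output activation.

\section{Deep Function Machines from Blocks}

A hidden layer indexed by an interval can integrate over the bias. It can
therefore smooth its own activation exactly, and we take the smoothed neurons as
our basic units.

\subsection{Polynomial Maps and Blocks}

Let $H$ be a real inner product space and $Y$ a real normed space. Neither need
be complete.

\begin{definition}[Elementary Maps]
We use three kinds of maps on $H$.
\begin{itemize}
\item An \emph{affine form} is a function $a(f)=\langle f,w\rangle+b$, where
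$w\in H$ and $b\in\R$.
\item A \emph{polynomial map} is a finite sum of maps
$f\mapsto a_1(f)\cdots a_k(f)\,y$, where $k\ge1$, the $a_j$ are affine forms
(possibly constant), and $y\in Y$.
\item A \emph{block} is a map
\begin{equation}\label{eq:block}
 f\longmapsto \left(\int_\R g\bigl(a(f)+s\bigr)\,\varphi(s)\,ds\right)y,
\end{equation}
where $a$ is an affine form, $\varphi\in C_c^\infty(\R)$, and $y\in Y$.
\end{itemize}
\end{definition}

A finite sum of blocks becomes a machine when each block is given its own
subinterval of $E_2$.

\subsection{Related Work and a Comparison of Universality Proofs}

Universal approximation in finite dimensions was proved for sigmoids by
\citet{cybenko}, among others, and for non-polynomial activations by
\citet{leshno}. \citet{chen} and \citet{stinchcombe} treated inputs that are
functions. \citet{guss} deduced the operator theorem from Cybenko's by sampling
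and interpolation, using Dirac masses in the kernels. \citet{gs} extended the
method to compact families of continuous functions and to kernels that are
functions. \citet{lanthaler} treat a different architecture, again using the
finite dimensional theorem. The elementary proof of \citet{monico} uses three
hidden layers and a bounded increasing activation.

The shortest earlier route that we know is that of \citet{ismailov-a}, and it is
the closest to ours. Riemann sums approximate a mollified activation. Its
derivatives give monomials in one variable, and Weierstrass's theorem then gives
$e^t$. The Stone--Weierstrass theorem shows that exponentials of linear
functionals span a dense space of scalar functions. A partition of unity passes
to outputs that are functions, as in \citet{ismailov-b}. Versions of the
Stone--Weierstrass theorem also underlie \citet{cuchiero} and \citet{bg}.

Of these steps we keep only mollification and differentiation. The one explicit
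estimate in Lemma~\ref{lem:poly} does the work of Weierstrass's theorem, the
Stone--Weierstrass theorem and the separate passage to vector outputs. The
Riemann sums, the exponentials and the one-variable theorem are not needed.
Table~\ref{tab:proofs} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Routes to universality with infinite dimensional inputs.}
\label{tab:proofs}
\begin{tabular}{P{3.6cm}P{5.2cm}P{5.2cm}}
\toprule
\bf Authors & \bf Steps & \bf Density or duality results used\\
\midrule
\citet{guss}; \citet{gs}
 & Sample the input, sample the output, interpolate, rebuild the layers
 & Universal approximation in $\R^N$\\[0.15cm]
\citet{ismailov-a,ismailov-b}
 & Mollify, take Riemann sums, differentiate, pass to exponentials, patch by a
   partition of unity
 & Weierstrass; Stone--Weierstrass\\[0.15cm]
\citet{bg}
 & Push an annihilating measure to $\R^N$ (scalar outputs, sigmoids)
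 & Hahn--Banach; Riesz; sigmoids are discriminatory; Stone--Weierstrass\\[0.15cm]
This paper
 & Average, sum a geometric series, mollify, differentiate
 & Only convergence of mollifiers\\
\bottomrule
\end{tabular}
\end{table}

The ingredients have precedents. The statement of Lemma~\ref{lem:poly} is a case
of the vector-valued Stone--Weierstrass theorem; for Hilbert spaces see
\citet{prenter}. Averaging with normalized distance weights is the method of
\citet{shepard}. Finding the nearest point of a finite set by maximizing affine
functions is standard in computational geometry \citep{es}, and \citet{liu} use
such maxima with softmax weights to prove universality of attention. Our
remainder $(1-S)^N$ has the same shape as the polynomials used by \citet{kuhn}
and \citet{bd} in their elementary proofs of the Weierstrass and
Stone--Weierstrass theorems. Lemma~\ref{lem:blocks} is the idea of
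\citet{leshno} of mollifying and differentiating in the weights, written with
mixed differences as in \citet{mhaskar}; see also \citet{pinkus}. What we add is
the direct proof of Lemma~\ref{lem:poly} from these ingredients, and its
combination with exact mollification in the hidden layer.

\subsection{Approximation Theory of Two-Layer Machines}

We now state Theorems 3.5 and 3.6 of \citet{guss} in the form that we prove.

\begin{theorem}[Nonlinear Operator Approximation]\label{thm:operator}
Let $\lambda,\kappa\ge0$, let $X\subset\Lip_\lambda(E_1)$ be nonempty, closed and
bounded in the uniform norm, and let $K:X\to\Lip_\kappa(E_3)$ be continuous. For
each $\epsilon>0$ some machine
\[
 \D:\ \boxed{L^1(E_1)}\xrightarrow{\ \mathfrak o\ }\boxed{L^1(E_2)}
 \xrightarrow{\ \mathfrak o\ }\boxed{L^1(E_3)}
\]
with bounded measurable kernels and bias satisfies
$\sup_{f\in X}\|\D[f]-K[f]\|_\infty<\epsilon$.
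\end{theorem}

The original error is measured in $L^1(E_3)$, and is at most $|E_3|$ times ours.
Since the kernels are bounded functions rather than Dirac masses, our machine is
defined on all of $L^1(E_1)$.

\begin{theorem}[Nonlinear Basis Approximation]\label{thm:basis}
Let $X\subset\R^n$ be nonempty and compact, and let $B:X\to C(E_3)$ be
continuous. For each $\epsilon>0$ some machine
\[
 \D:\ \boxed{\R^n}\xrightarrow{\ \mathfrak d\ }\boxed{L^1(E_2)}
 \xrightarrow{\ \mathfrak o\ }\boxed{L^1(E_3)}
\]
satisfies $\sup_{f\in X}\|\D[f]-B[f]\|_\infty<\epsilon$.
\end{theorem}

The original assumption that $B$ has analytic values is not needed.

Both theorems come from the following construction. Take a fine finite net
$f_1,\dots,f_m$ in $X$. The function $\|f\|^2-\|f-f_i\|^2$ is affine in $f$, and
over $i$ it is largest when $f_i$ is nearest to $f$. Shift and scale these
functions to obtain affine forms $a_i$ with values in $(0,1]$. For large $n$,
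\[
 K[f]\approx\frac{\sum_i a_i(f)^n\,K[f_i]}{\sum_i a_i(f)^n}.
\]
Expanding the reciprocal of the denominator in a geometric series leaves a sum
of products of affine forms. Each product is, up to a nonzero constant, the
mixed derivative at $\theta=0$ of $h(\theta_1a_1+\dots+\theta_ka_k)$ for a
suitable mollification $h$ of $g$. The corresponding difference quotient is a
sum of blocks. Appendix~\ref{app:proofs} supplies the estimates.

\section{Conclusion}

We proved the universality of two-layer deep function machines from a geometric
series and a difference quotient. Working with the inner product avoids sampling
the input. Using the values of the target as coefficients avoids sampling the
output, and integrating over the bias avoids discretizing the mollifier.

\medskip\noindent\textbf{Future Work.}
The construction is explicit but very large, and we make no claim of efficiency.
It would be useful to know whether a better polynomial approximation of the
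reciprocal leads to reasonable bounds on the kernels for smooth operators.

\appendix

\section{Theorems and Proofs}\label{app:proofs}

In the two lemmas, $X$ is a nonempty compact subset of a real inner product
space $H$, and $Y$ is a real normed space.

\subsection{Density of Polynomial Maps}

\begin{lemma}[Geometric Series]\label{lem:poly}
Every continuous $K:X\to Y$ is a uniform limit on $X$ of polynomial maps.
\end{lemma}

\begin{proof}
Take $R,M>0$ with $\|f\|\le R$ and $\|K[f]\|\le M$ on $X$. Given $\epsilon>0$,
choose $0<\delta\le R$ so that $\|K[f]-K[f']\|\le\epsilon$ whenever
$\|f-f'\|\le2\delta$. Choose $f_1,\dots,f_m\in X$ so that each point of $X$ is
within $\delta$ of one of them. The affine forms
\[
 a_i(f)=\frac{4R^2+2\langle f,f_i\rangle-\|f_i\|^2}{5R^2}
       =\frac{4R^2+\|f\|^2-\|f-f_i\|^2}{5R^2}
\]
satisfy $a_i\ge1/5$ on $X$ by the first expression, and $a_i\le1$ by the second.
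Put
\[
 Q=\frac1m\sum_{i=1}^m a_i^n\,K[f_i],\qquad
 S=\frac1m\sum_{i=1}^m a_i^n,\qquad\text{so that } 5^{-n}\le S\le1\text{ on }X.
\]
The quotient $Q/S$ is a convex combination of the $K[f_i]$, with weights
$a_i^n/\sum_l a_l^n$.

Fix $f\in X$ and an index $j$ with $\|f-f_j\|\le\delta$. If $\|f-f_i\|>2\delta$,
then $a_j(f)-a_i(f)\ge\gamma:=3\delta^2/(5R^2)$. Since $a_j(f)\le1$, the weight
of such an $i$ is at most $(a_i(f)/a_j(f))^n\le(1-\gamma)^n$. Every other $i$
has $\|K[f_i]-K[f]\|\le\epsilon$. Hence, on $X$,
\[
 \|Q/S-K\|\le\epsilon+2Mm(1-\gamma)^n .
\]
Fix $n$ so that this is at most $2\epsilon$. The polynomial map
\begin{equation}\label{eq:geometric}
 \sum_{l=0}^{N-1}(1-S)^l\,Q=\bigl(1-(1-S)^N\bigr)\frac QS
\end{equation}
differs from $Q/S$ by at most $M(1-5^{-n})^N$. For large $N$ it is therefore
within $3\epsilon$ of $K$.
\end{proof}

\subsection{Density of Sums of Blocks}

\begin{lemma}[Finite Differences]\label{lem:blocks}
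Every polynomial map is a uniform limit on $X$ of finite sums of blocks.
\end{lemma}

\begin{proof}
It suffices to treat one term $a_1\cdots a_k\,y$. Some
$\varphi\in C_c^\infty(\R)$ has $\int g\,\varphi^{(k)}\ne0$. Otherwise every
mollification of $g$ would have zero $k$th derivative, so $g$ would be a limit
in $L^1_{\rm loc}$ of polynomials of degree less than $k$. These form a finite
dimensional, hence closed, subspace, and $g$ is not in it.

The function
\[
 h(t)=\int_\R g(t+s)\,\varphi(s)\,ds=\int_\R g(s)\,\varphi(s-t)\,ds
\]
is smooth, with $h^{(k)}(0)=(-1)^k\int g\,\varphi^{(k)}$. Scale $\varphi$ so that
$h^{(k)}(0)=1$. Apply the formula
$F(z+t)-F(z)=t\int_0^1F'(z+\theta t)\,d\theta$ successively with the increments
$t=\eta a_1(f),\dots,\eta a_k(f)$, where $\eta>0$, and set $z=0$. This gives
\begin{equation}\label{eq:difference}
 \frac1{\eta^{k}}\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}\,
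 h\Bigl(\eta\sum_{j\in A}a_j\Bigr)
 =a_1\cdots a_k\int_{[0,1]^k}
 h^{(k)}\Bigl(\eta\sum_{j=1}^k\theta_ja_j\Bigr)\,d\theta .
\end{equation}
The left side, multiplied by $y$, is a sum of blocks. The $a_j$ are bounded on
$X$, so the right side tends to $a_1\cdots a_k$ uniformly on $X$ as $\eta\to0$.
\end{proof}

\subsection{Density in Nonlinear Operators and Basis Maps}

\begin{proof}[Proof of Theorem~\ref{thm:operator}]
Let $H$ be $C(E_1)$ with the $L^2$ inner product, and let $Y$ be $C(E_3)$ with
the uniform norm. By Arzel\`a--Ascoli, $X$ is compact in the uniform norm, hence
in $H$. The map $K:X\to Y$ is continuous, because $L^2$ convergence implies
$L^1$ convergence, and $L^1$ convergence in $\Lip_\kappa(E_3)$ is
uniform.\footnote{If $\psi$ is $2\kappa$-Lipschitz and $0<\tau\le|E_3|$,
averaging over an interval of length $\tau$ that contains a maximum point of
$|\psi|$ gives $\|\psi\|_\infty\le\tau^{-1}\|\psi\|_1+2\kappa\tau$. Thus all
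$L^p$ metrics, $1\le p\le\infty$, give a Lipschitz class the same topology.}

By the two lemmas, some sum of $J$ blocks is at uniform distance less than
$\epsilon$ from $K$. Let the $j$th block have data
$a_j=\langle\cdot,w_j\rangle+b_j$, $\varphi_j$ and $y_j$, and let $[-r,r]$
contain the supports of all the $\varphi_j$. Divide $E_2$ into $J$ intervals
$I_j$ of equal length. Let $s_j$ be the increasing affine map of
$\overline{I_j}$ onto $[-r,r]$, and let $c$ be the common slope. For $v\in I_j$
put
\[
 \omega_1(u,v)=w_j(u),\qquad b(v)=b_j+s_j(v),\qquad
 \omega_2(v,x)=c\,\varphi_j(s_j(v))\,y_j(x).
\]
These functions are bounded and measurable. For any $f\in L^1(E_1)$ the hidden
layer equals $g(a_j(f)+s_j(v))$ on $I_j$, and so belongs to $L^1(E_2)$. The
substitution $s=s_j(v)$ turns the part of \eqref{eq:machine} over $I_j$ into the
$j$th block. Thus $\D$ is exactly the chosen sum.
\end{proof}

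\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Apply the two lemmas with $H=\R^n$ and $Y=C(E_3)$, and use the same kernels with
$\omega_1(v)=w_j$ on $I_j$.
\end{proof}

\section{Necessity of the Conventions}\label{app:conventions}

This appendix justifies the three conventions of Section~\ref{sec:background}.
It is not used in the proofs above. In the counterexamples $E_1=E_2=E_3=[0,1]$,
and a real number also denotes the constant function with that value.

\begin{proposition}[Unbounded Inputs]
Let $g$ be the logistic function or $\tanh$, and let $K[f]=\sin\int_0^1f$. Then
$K$ is bounded and uniformly continuous, but every machine with integrable
kernels has $\sup_f\|\D[f]-K[f]\|_1\ge1$, where $f$ ranges over all
$\lambda$-Lipschitz functions.
\end{proposition}

\begin{proof}
The map $K$ is bounded by $1$ and is $1$-Lipschitz for the $L^1$ norms. On the
constant input $t$, the hidden layer is $g(t\alpha(v)+b(v))$, where
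$\alpha(v)=\int\omega_1(u,v)\,du$. It is bounded and converges almost everywhere
as $t\to\infty$. By dominated convergence $\D[t]$ tends to some $z$ in $L^1$.
Since $K[t]$ takes both values $\pm1$ at arbitrarily large $t$, the supremum is
at least $\max(\|z-1\|_1,\|z+1\|_1)\ge1$.
\end{proof}

For an operator on the unbounded class, Theorem~\ref{thm:operator} still gives
approximation on every bounded subset, by passing to its closure.

\begin{proposition}[Machines without Bias]
Let $g$ be a continuous activation. Theorem~\ref{thm:operator} holds with $b=0$
for all choices of its data if and only if the functions $t\mapsto g(\alpha t)$,
$\alpha\in\R$, span a dense subspace of $C[-1,1]$. This condition fails for
$\tanh$, ReLU and the logistic function.
\end{proposition}

\begin{proof}
Suppose the span is dense. By scaling it is dense in every $C[-r,r]$. A block
has the form $F(\langle f,w\rangle)\,y$ with $F$ continuous, so it is a uniform
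limit on $X$ of linear combinations of the maps $g(\langle f,\alpha w\rangle)\,y$.
Any finite sum of such maps is a machine with $b=0$ and with kernels piecewise
constant in $v$. The two lemmas now give the theorem.

Conversely, let $F\in C[-1,1]$. Apply the theorem with $b=0$ to
$K[f]=F(\int_0^1f)$ on $\{f\in\Lip_1(E_1):|f|\le1\}$. Taking constant inputs and
fixing $x$, we find that $F$ is a uniform limit of functions
$t\mapsto\int g(t\alpha(v))\,\omega_2(v,x)\,dv$ with $\alpha$ and $\omega_2$
bounded. Rounding $\alpha$ to finitely many values puts such a function in the
span. The change is uniformly as small as we wish, since $g$ is uniformly
continuous on bounded sets.

For $\tanh$ and ReLU, every function in the span vanishes at $0$. For the
logistic function, each is a constant plus an odd function. In neither case is
the span dense.
\end{proof}

\begin{proposition}[Activated Outputs]
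Let $g$ be a continuous, strictly increasing activation, and let $X$ and $K$ be
as in Theorem~\ref{thm:operator}. Then $K$ is a uniform limit of maps
$f\mapsto g\circ\D[f]$ if and only if all values $K[f](x)$ lie in
$\overline{g(\R)}$.
\end{proposition}

\begin{proof}
Necessity is immediate. For sufficiency, the values $K[f](x)$ form a bounded
set. Hence there is a compact interval $U\subset g(\R)$ whose nearest-point map
$\pi:\R\to U$ moves each of them by at most $\epsilon$. As $g^{-1}\circ\pi$ is
uniformly continuous, $f\mapsto g^{-1}\circ\pi\circ K[f]$ is continuous from $X$
to $C(E_3)$. That is the only property of the target used in the proof of
Theorem~\ref{thm:operator}, so machines $\D$ approximate this map uniformly.
Since $g$ is uniformly continuous on a neighborhood of $g^{-1}(U)$, a close
enough $\D$ has $\|g\circ\D[f]-K[f]\|_\infty\le2\epsilon$ on $X$.
\end{proof}

\end{document}
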